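# SEMISMOOTH NEWTON METHODS CAN NEED POLYNOMIALLY MANY STEPS FOR SCALAR FRICTION AND SIGNORINI PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set (semismooth Newton) method is analyzed for the simplified friction problem with nonnegative load and for the scalar Signorini problem, both for the Laplacian on the unit square. The method is started from the state in which the whole boundary sticks. It is considered in function space with regularization parameter $\gamma$, and after a five-point discretization with mesh size $h$. Computations suggest that the number of iterations grows at most like $\log M$, where $M=\min(\gamma,1/h)$. We show that this is false in general. For every $m\ge1$ there is one load of class $C^m$ for which the error after $k$ steps is at least $ck^{-p}$ for $1\le k\le cM^{1/p}$. Reaching any tolerance $M^{-r}$ then takes a number of steps that is a positive power of $M$. With smooth loads depending on $M$, the same is true of merely halving the error. Conversely, for $C^1$ loads the error is $O(k^{-1/2})$ uniformly in $\gamma$ and $h$, without assumptions on the contact set. In this setting the worst-case mesh-independent rate is therefore algebraic. Its exact exponent is not determined.

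**Key words.** friction problem, Signorini problem, semismooth Newton method, primal-dual active set algorithm, mesh independence, equilibrium measure

**AMS subject classifications.** 49M15, 65K15, 74M10, 35J86, 31A15

## 1. Introduction

This paper is concerned with the number of steps that Newton-type methods need when the nonsmoothness of a variational problem is confined to the boundary. The model is the simplified friction problem

$$\text{(P)}\qquad \min\ \frac12\int_\Omega|\nabla y|^2\,dx-\int_\Omega fy\,dx+g\int_{\Gamma_f}|y|\,dx_1\quad\text{over } y\in H^1(\Omega),\ y=0\text{ on }\Gamma_0,$$

where $\Omega=(0,1)^2$, $\Gamma_f=(0,1)\times\{0\}$, $\Gamma_0=\partial\Omega\setminus\Gamma_f$, and $g>0$. The scalar Signorini problem, in which the last integral is replaced by the constraint $y\ge0$ on $\Gamma_f$, is treated at the same time.

Stadler [9] regularized the dual of (P) with a parameter $\gamma$ and introduced a primal-dual active set algorithm and a semismooth Newton method for the resulting problem. He proved local superlinear convergence for fixed $\gamma$ and global convergence for small $\gamma$. His computations show much more: the iteration count hardly changes when $\gamma$ is raised to $10^{10}$ or the mesh is refined. He points out that obstacle problems [4] behave differently.

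The available theory does not explain this. Monotone convergence under a maximum principle [2, 4] comes without a rate that is uniform in $\gamma$ and in the mesh size $h$. The mesh-independence result in [3] is local and concerns a fixed semismooth equation in function space, hence a fixed $\gamma$. For obstacle problems the count can be proportional to $1/h$ [6, 8].

Recently, Papadopoulos and Hintermüller [6] compared the two classes of problems systematically. In their experiments each uniform refinement doubles the count for obstacle problems, but adds only a few iterations for thin obstacle and Signorini problems. They explain the doubling by showing that the active set recedes one layer of nodes at a time, a mechanism that is absent for constraints of codimension one. They also prove that the unregularized iteration for a planar thin obstacle problem converges, at least sublinearly, in function space.

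These observations suggest that for boundary problems the method converges linearly, uniformly in $\gamma$ and $h$, and reaches the level of the discretization error in $O(\log M)$ steps, where $M=\min(\gamma,1/h)$. We show that uniform convergence does hold, but that the rate can be algebraic and the count polynomial in $M$. All results concern the initialization used in [9] and, for friction, loads $f\ge0$.

- For every $f\in C^1(\bar\Omega)$ the error after $k$ steps is at most $Ck^{-1/2}$, with $C$ independent of $\gamma$ and $h$ (Theorem 3.3).
- There is $\kappa>0$ such that, for every large $M$ and a suitable smooth load, $M^\kappa$ steps do not halve the error (Theorem 5.3).
- For every $m\ge1$ there is a single $f\in C^m(\bar\Omega)$ for which the uniform rate is no better than algebraic, and a power of $M$ steps is needed to reach any tolerance $M^{-r}$. For a single $f\in C^\infty(\bar\Omega)$ the count can still exceed every power of $\log M$ (Theorem 5.4 and Corollary 5.5).

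The lower bounds have the following origin. Each step releases the points at which the traction is too large, and the excess traction moves to the set that still sticks, according to harmonic measure. The Dirichlet-to-Neumann map is nonlocal, so one expects a fixed share of the excess to land on points that can absorb it. To prevent this, we construct $N$ nested sets, made of intervals of length at least $N^{-C}$, such that the equilibrium measure of each set gives almost no mass to the next.

The paper is organized as follows. Section 2 states the algorithm and its monotonicity properties. Section 3 proves the uniform upper bound. In section 4 the nested sets are constructed and converted into barrier functions. Section 5 derives the lower bounds, and section 6 discusses the scope of the results.

## 2. The algorithm

In this section we introduce a notation that covers the continuous and the discrete problem, state the algorithm, and collect consequences of the maximum principle.

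### 2.1. Optimality system

Let $\gamma\in[1,\infty]$ and $h\in\{0,\frac12,\frac13,\dots\}$, with $(\gamma,h)\ne(\infty,0)$. Put
$$\alpha=1/\gamma,\qquad M=\min(\gamma,1/h),\qquad\text{so that}\quad 1/M\le\alpha+h\le2/M.$$

If $h=0$, then $\Delta$ is the Laplacian and $\partial=\partial/\partial x_2$. Boundary value problems are understood weakly in $H^1(\Omega)$ with $\partial y\in L^2(\Gamma_f)$, and relations on $\Gamma_f$ hold almost everywhere.

If $h>0$, then all functions and sets are restricted to the grid $h\mathbb Z^2$, $\Delta$ is the five-point Laplacian, and $\partial y(x)=(y(x_1,x_2+h)-y(x))/h$. This is the discretization used in [9]. The norm of $L^2(\Gamma_f)$ is then $(h\sum y^2)^{1/2}$. In both cases we identify $\Gamma_f$ with $(0,1)$.

The solution and all iterates satisfy
$$-\Delta y=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma_0,\qquad \lambda:=\partial y,\quad \xi:=y-\alpha\lambda\ \text{ on }\Gamma_f.\tag{2.1}$$
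The regularized friction problem of [9], with zero shift $\hat\lambda$, consists of (2.1) and
$$\xi=\max(0,\xi+\sigma(\lambda-g))+\min(0,\xi+\sigma(\lambda+g)),\tag{2.2}$$
where $\sigma>0$ is arbitrary. Omitting the last term gives the one-sided conditions
$$\xi\ge0,\qquad\lambda\le g,\qquad\xi(\lambda-g)=0.\tag{2.3}$$
For $\alpha>0$ these say that $\lambda=\min(\gamma y,g)$. For $g=0$, the system (2.1), (2.3) is the scalar Signorini problem, penalized if $\gamma<\infty$. Both systems characterize the minimizer of a coercive, strictly convex functional, and so each has a unique solution.

By scaling, a positive $g$ can be taken to be $1$. Throughout the paper we are in one of two cases:

- **(F)** the friction problem (2.1), (2.2) with $g=1$ and $f\ge0$;
- **(S)** the Signorini problem (2.1), (2.3) with $g=0$.

In case (F) the two systems have the same solution, by Lemma 2.2 below. We denote the solution of (2.1), (2.3) by $(y_*,\lambda_*,\xi_*)$. It depends on $\gamma$ and $h$.

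**Algorithm 1: (PDAS)**

1. Choose $\sigma>0$. Set $S^0:=\emptyset$ and $k:=0$.
2. Solve (2.1) for $(y^k,\lambda^k,\xi^k)$ with $\lambda^k=g$ on $S^k$ and $\xi^k=0$ on $\Gamma_f\setminus S^k$.
3. Set $S^{k+1}:=\{x\in\Gamma_f:\xi^k+\sigma(\lambda^k-g)>0\}$, increase $k$ by one, and return to step 2.

For friction, the algorithm in [9] also imposes $\lambda^{k+1}=-g$ on the set $\{\xi^k+\sigma(\lambda^k+g)<0\}$. This set turns out to be empty in case (F). For $\gamma<\infty$ the choice $\sigma=1/\gamma$ gives the semismooth Newton method (SS) of [9]. If $S^{k+1}=S^k$, then $y^k=y_*$ and the sequence is constant from there on.

### 2.2. Monotonicity

**Lemma 2.1.** *Let $-\Delta z\ge0$ in $\Omega$ and $z\ge0$ on $\Gamma_0$. Suppose that at each point of $\Gamma_f$ at least one of the inequalities*
$$z\ge0,\qquad\partial z\le0,\qquad z-\alpha\,\partial z\ge0$$
*holds. Then $z\ge0$.*

*Proof.* The assumption implies $\partial z\le0$ at all points of $\Gamma_f$ where $z<0$. For $h=0$, test with the negative part of $z$. For $h>0$, a negative minimum at a node is also attained at its upper neighbor, and hence on $\Gamma_0$, which is impossible. □

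The same proof applies on other rectangles and on the wedge used in Lemma 3.2. The next lemma is the usual monotonicity property of the method [2, 4].

**Lemma 2.2.** *The iterates do not depend on $\sigma$. They satisfy $y^k\le y^{k+1}\le y_*$ and $\xi^k\ge0$, and*
$$\xi^k=0,\quad\lambda^k\le g\qquad\text{on }\Gamma_f\setminus S^{k+1}.\tag{2.4}$$
*In case* (F), *$y_*$ satisfies* (2.2) *and the sets $\{\xi^k+\sigma(\lambda^k+g)<0\}$ are empty.*

*Proof.* At each point one of $\xi^k$ and $\lambda^k-g$ vanishes. Thus $S^{k+1}$ does not depend on $\sigma$, and both quantities are nonnegative on $S^{k+1}$ and nonpositive elsewhere. Lemma 2.1 now applies to $y^{k+1}-y^k$ and to $y_*-y^k$. On $S^{k+1}$ we obtain $y^{k+1}\ge y^k\ge\alpha g$, so $\xi^{k+1}\ge0$. Since $\xi^0=0$, this gives (2.4).

If $f\ge0$, then $y^0\ge0$ by Lemma 2.1, and hence $y^k,y_*\ge0$. At each point, $\lambda^k$ equals $g$, or $y^k/\alpha$, or $y^k(x_1,h)/h$, so $\lambda^k\ge0$. In the same way $\lambda_*\ge0$. The remaining assertions follow. □

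## 3. Convergence uniformly in $\gamma$ and $h$

In this section $f\in C^1(\bar\Omega)$, and all constants depend only on $\|f\|_{C^1}$. We first bound the solution, then estimate an iterate above the points that it does not release, and finally combine the two estimates.

**Lemma 3.1.** *We have*
$$y^0\ge-C(x_2+\alpha)(1-x_2),\qquad y_*\le C(1-x_2^2),\qquad|y_*|\le Cx_1(1-x_1).\tag{3.1}$$
*Moreover, $y_*$ is Lipschitz continuous in $x_1$ with constant $C$, and $\partial y_*\ge-C$ in $\Omega$.*

*Proof.* Each bound in (3.1) follows by applying Lemma 2.1 to the difference of the two sides, with both signs in the third bound. For the first, the difference satisfies $z-\alpha\partial z=C\alpha(\alpha+h)$ on $\Gamma_f$. For the others, use that $\lambda_*\ge0$ where $y_*>0$ and $\lambda_*\le0$ where $y_*<0$.

Next, apply the lemma on $(0,1-d)\times(0,1)$ to
$$\pm\big(y_*(x_1+d,x_2)-y_*(x_1,x_2)\big)+Cd(2-x_2^2).$$
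This function is nonnegative on the vertical sides by (3.1). The condition on the bottom side holds because (2.3) is a monotone relation between $y$ and $\lambda$. This proves the Lipschitz bound.

Finally, $D=\partial y_*$ satisfies $|\Delta D|\le C$ and vanishes on the vertical sides. For $h=0$ it belongs to $H^1(\Omega)$, by odd reflection in these sides and elliptic regularity. By (3.1) and $y_*\ge y^0$, we have $D\ge-C$ for $x_2=1-h$ and $D=\lambda_*\ge-C$ for $x_2=0$. The maximum principle gives the last claim. □

For a positive harmonic function $u$ in the half-plane, $u(x_1,t)/t$ is nonincreasing in $t$. We need a version of this classical fact that allows for $f$, $\alpha$, and $h$.

**Lemma 3.2.** *For $x_1\in\Gamma_f\setminus S^{k+1}$ and $0<t<1$,*
$$y^k(x_1,t)\le(t+\alpha)(g+Ct).$$

*Proof.* On the wedge $0\le x_1\le1$, $0\le s\le t\le1$, define
$$\Phi(x_1,s,t)=(t+\alpha)y^k(x_1,s)-(s+\alpha)y^k(x_1,t)+C(s+\alpha)(t+\alpha)(t-s).$$
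Its Laplacian in the three variables, continuous or discrete, is
$$(s+\alpha)f(x_1,t)-(t+\alpha)f(x_1,s)-2C(t-s),$$
which is nonpositive for large $C$. We have $\Phi\ge0$ for $s=t$ and for $x_1\in\{0,1\}$. By (3.1) and $y^k\ge y^0$, the same holds for $t=1$. On the face $s=0$,
$$\Phi-\alpha\,\partial_s\Phi=(t+\alpha)\big(\xi^k+C\alpha(\alpha+h)\big)\ge0.$$
The proof of Lemma 2.1 gives $\Phi\ge0$. Now use (2.4) and evaluate at $s=0$ if $\alpha>0$, or at $s=h$ if $\alpha=0$. In both cases $y^k(x_1,t)\le(t+\alpha)(\lambda^k(x_1)+Ct)$. □

**Theorem 3.3.** *Let $f\in C^1(\bar\Omega)$, in case* (F) *or* (S). *There is a constant $C$, depending only on $\|f\|_{C^1}$, such that for all $\gamma$, $h$, $\sigma$, and $k\ge1$,*
$$\|y^k-y_*\|_{L^\infty(\Omega)}\le C\min\big(k^{-1/2},\,e^{-k/(2M)}\big).$$

*Proof.* The error $e^k=y_*-y^k\ge0$ is harmonic and vanishes on $\Gamma_0$. With $\delta_k=\sup_{\Gamma_f}e^k$ we therefore have $e^k\le\delta_k(1-x_2)$. By (3.1), $\delta_k\le\delta_0\le C$.

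*Step 1.* Let $\delta'$ be the supremum of $\xi_*$ on $\Gamma_f\setminus S^{k+1}$, or $0$ if this set is null. Consider
$$z=\frac{\delta'(1-x_2)}{1+\alpha}-e^{k+1}.$$
Outside $S^{k+1}$ we have $z-\alpha\partial z=\delta'-\xi_*\ge0$. At a point of $S^{k+1}$ with $z<0$ we have $y_*>y^{k+1}\ge\alpha g$, so $\lambda_*=g$ and $\partial z\le0$. Lemma 2.1 gives
$$\delta_{k+1}\le\delta'/(1+\alpha).\tag{3.2}$$

If $x\notin S^{k+1}$ and $\xi_*(x)>0$, then $\partial e^k(x,0)=g-\lambda^k(x)\ge0$. By (2.4),
$$\xi_*(x)=(e^k-\alpha\partial e^k)(x,0)\le e^k(x,h)\le(1-h)\delta_k.$$
Together with (3.2) this yields
$$\delta_{k+1}\le\big(1-\tfrac12(\alpha+h)\big)\delta_k,\tag{3.3}$$
which proves the exponential bound.

*Step 2.* Write $\delta=\delta_k$, and suppose $\alpha+h\le c_1\delta^2$. Here $c_1$ is a small constant, chosen after the small constant $c_2$ below. Let $x\notin S^{k+1}$ satisfy $\xi_*(x)\ge\delta/2$. Choose
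$$r\in[c_2\delta,2c_2\delta],\qquad t\in[c_1\delta^2,2c_1\delta^2],\qquad t\le r\le\tfrac14,$$
both multiples of $h$ if $h>0$. By the Lipschitz bound, $y_*>\alpha g$ on $[x-r,x+r]\subset\Gamma_f$. Hence $\lambda_*=g$ there.

On the rectangle $[x-r,x+r]\times[0,r]$, Lemma 3.1 and the maximum principle give
$$\partial y_*\ge g-Cr^{-2}\big((x_1-x)^2-2x_2^2+3rx_2\big).$$
Integrating or summing along $x_1=x$, we get $y_*(x,t)\ge y_*(x,0)+gt-Ct^2/r$. Since $\xi_*(x)=y_*(x,0)-\alpha g$ and $\alpha\le t$, Lemma 3.2 now gives
$$\xi_*(x)\le e^k(x,t)+Ct(t+\alpha)+\frac{Ct^2}{r}\le\delta(1-t)+\frac{C't^2}{\delta},$$
where $C'$ does not depend on $c_1$. For small $c_1$ the right-hand side is at most $\delta(1-t/2)$. By (3.2),
$$\delta_{k+1}\le\max\big(\delta/2,\ \delta(1-c_1\delta^2/2)\big).$$

*Step 3.* If $\alpha+h>c_1\delta_k^2$, use (3.3) instead of Step 2. In either case $\delta_{k+1}\le\delta_k(1-c\delta_k^2)$. Thus $\delta_{k+1}^{-2}\ge\delta_k^{-2}+2c$ as long as the error is nonzero, and the theorem follows. □

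## 4. Nested sets and barriers

This section contains the construction on which the lower bounds rest. It involves neither $\gamma$ nor $h$. We define a nested family of sets, estimate their equilibrium measures, and then form smooth harmonic barriers.

We identify $\mathbb R^2$ with $\mathbb C$ and use the following facts from [7, Chapters 3–5]. Let $K\subset\mathbb R$ be a finite union of nondegenerate compact intervals. Its equilibrium measure $\mu_K$ minimizes $\iint\log|z-t|^{-1}\,d\nu\,d\nu$ among probability measures $\nu$ on $K$, and the minimum is $-\log\operatorname{cap}K$. The function
$$G_K(z)=\int\log|z-t|\,d\mu_K(t)-\log\operatorname{cap}K$$
is continuous, nonnegative, and subharmonic, and it vanishes on $K$. If $K\subset[0,1]$, then $\operatorname{cap}K\le1/4$.

### 4.1. A family of sets

Put $q=57/(57+\log2)$ and fix an integer $L$ with
$$57\,q^L/\log2\le1/56.\tag{4.1}$$
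Let $b=2^{L+1}+1$. The interval $[0,1]$ is the *cell* of generation $0$. Each cell is divided into $b^2$ equal *children*, which are grouped into $b$ *blocks* of $b$ consecutive children. The middle child of each block is *marked*.

Each cell $I$ has a level $a_I$ and a step $d_I$. For $[0,1]$ these are $0$ and $1$. For a child $J$ of $I$,
$$(a_J,d_J)=\begin{cases}(a_I,\ d_I/2)&\text{if $J$ is marked},\\ (a_I-d_I,\ 2d_I)&\text{otherwise.}\end{cases}\tag{4.2}$$
This recursion resembles the step-size rule of adaptive delta modulation [5].

Fix a depth $n\ge1$ and a threshold $a\in[-1,0]$. A cell is *alive* if $a_I\ge a$. Ancestors and marked children of alive cells are alive. In each alive cell of generation $n$, choose a closed interval that lies in the interior of the cell and contains its middle half. We call the union $K$ of these intervals an *$(a,n)$-set*.

**Lemma 4.1.** *Let $K$ be an $(a,n)$-set, and let $U$ be a union of consecutive alive cells of one generation, at most $n$. Then $\operatorname{cap}(K\cap U)\ge e^{-17}|U|$.*

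*Proof.* Let $I$ be an alive cell of generation $n-j$. Following only marked children leads to $b^j$ alive cells of generation $n$. Let $\nu_I$ be normalized Lebesgue measure on their middle halves. We claim that for every interval $T$,
$$\nu_I(T)\le3(|T|/|I|)^{1/2}.\tag{4.3}$$
Rescale so that $|I|=1$; we may assume $|T|\le1$. If $|T|\le b^{-2j}$, then $\nu_I(T)\le2b^j|T|\le2|T|^{1/2}$. Otherwise $b^{-2i}<|T|\le b^{-2i+2}$ for some $1\le i\le j$. Each block of length $b^{-2i+1}$ has mass at most $b^{-i}$, so
$$\nu_I(T)\le b^{-i}(b^{2i-1}|T|+2)\le3|T|^{1/2}.$$

Let $\nu$ be the average of the $\nu_I$ over the cells forming $U$. Then $\nu(T)\le6(|T|/|U|)^{1/2}$. This follows from (4.3) if $T$ is shorter than a cell, and by counting cells otherwise. For $z\in U$ we obtain
$$\int\log\frac{|U|}{|z-t|}\,d\nu(t)\le\int_0^{|U|}6\Big(\frac{2u}{|U|}\Big)^{1/2}\frac{du}{u}=12\sqrt2<17.$$
Integration with respect to $\nu$ completes the proof. □

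### 4.2. Their equilibrium measures

The next lemma is a standard Wiener-type estimate. We give the proof because its constants must be independent of $b$ and $n$.

**Lemma 4.2.** *Let $K$ be an $(a,n)$-set. Let $B$ be a block consisting of alive cells of generation at most $n$, and let $J$ be its marked cell. Then $\mu_K(J)\le\mu_K(B)/56$.*

*Proof.* Write $\mu=\mu_K$ and $\ell=|J|$. Let $D_r$ be the open disk of radius $r$ centered at the midpoint of $J$, and let $m(r)\ge0$ be the mean of $G_K$ over $\partial D_r$. Jensen's formula gives
$$m(2r)-m(r)=\int_r^{2r}\mu(D_t)\,\frac{dt}{t}\ge\mu(D_r)\log2.\tag{4.4}$$

Let $r=2^i\ell$ with $0\le i\le L$. The disk $\bar D_{r/2}$ contains a union $U$ of consecutive cells of $B$ with $|U|\ge r/2$. Let $\nu$ be the equilibrium measure of $K\cap U$.

In $D_r$ we have the Poisson–Jensen representation
$$G_K=v-\int\mathcal G(\cdot,t)\,d\mu(t),$$
where the integral is over $D_r$, the function $v\ge0$ is harmonic with value $m(r)$ at the center, and the Green function of $D_r$ satisfies $\mathcal G(z,t)\le\log(2r/|z-t|)$. Harnack's inequality gives $v\ge m(r)/3$ on $U$. From $G_{K\cap U}\ge0$ and Lemma 4.1,
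$$\int\mathcal G(z,t)\,d\nu(z)\le\log\frac{2r}{\operatorname{cap}(K\cap U)}\le19.$$
Since $G_K=0$ on $K$, integrating the representation with respect to $\nu$ gives
$$m(r)\le57\,\mu(D_r).\tag{4.5}$$

By (4.4) and (4.5), $m(r)\le q\,m(2r)$ for these radii. Therefore
$$\mu(J)\log2\le m(\ell)\le q^Lm(2^L\ell)\le57q^L\mu(D_{2^L\ell})\le57q^L\mu(B),$$
and (4.1) completes the proof. □

We can now show that almost all of the equilibrium measure lies in cells whose level barely exceeds the threshold.

**Proposition 4.3.** *Let $\theta=27/28$. For every $(a,n)$-set $K$,*
$$\sum_I(a_I-a)\,\mu_K(I)\le3\theta^n,$$
*where the sum is over the alive cells of generation $n$.*

*Proof.* For $u\ge0$ and $d>0$ put
$$V(u,d)=3d+3u+u^2/d.$$
For an alive cell let $V_I=V(a_I-a,d_I)$. Cells that are not alive carry no mass. We claim that, for each alive $I$ of generation less than $n$,
$$\sum_{J\text{ alive child of }I}\mu_K(J)V_J\le\theta\,\mu_K(I)V_I.\tag{4.6}$$
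Write $u=a_I-a$ and $d=d_I$.

If $u<d$, only the marked children are alive. For these,
$$V_I-V_J=\tfrac32d-u^2/d\ge d/2\ge V_I/14,$$
which implies (4.6).

If $u\ge d$, all children are alive. For the unmarked ones,
$$V_I-V_J=\frac{u^2}{d}-\frac{(u-d)^2}{2d}\ge\frac{u^2}{2d}\ge V_I/14.$$
The marked ones satisfy $V_J\le2V_I$, and by Lemma 4.2 their total mass is at most $\mu_K(I)/56$. Since $13/14+2/56=\theta$, (4.6) follows.

Iterate (4.6), and use $V_{[0,1]}\le7$ and $a_I-a\le V_I/3$. □

### 4.3. Barriers

**Proposition 4.4.** *There are absolute constants $R\ge2$, $A\ge1$, and $N_0$ with the following property. For each integer $N\ge N_0$ there exist*

- *a number $\omega\in[N^{-A},N^{-1}]$ and closed sets $[0,1]\supset F_0\supset\dots\supset F_N$;*
- *a function $W\in C_c^\infty(-2R,2R)$ with $0\le W\le1$;*
- *functions $E_0,\dots,E_{N-1}$, harmonic in the upper half-plane and smooth on its closure,*

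*such that for $0\le k<N$:*

1. *$E_k\le W$ on $\mathbb R$, with equality on $F_{k+1}$;*
2. *$\partial E_k/\partial x_2\ge0$ on $(\mathbb R\setminus F_k)\cup F_{k+1}$;*
3. *$E_k\ge4/5$ on $[0,1]$, and $E_k(z)\le-1$ for $|z|\ge R$;*
4. *the derivatives of order $j\ge1$ of $W$ and $E_k$ are bounded by $C_j\omega^{-j}$, with $C_j$ depending only on $j$.*

*Proof.* *Step 1.* Let $n$ be the least integer with $\theta^n\le N^{-4}$. Put
$$a_k=-1+k/N\quad(0\le k\le N),\qquad\omega=\frac{b^{-2n}}{16N}.$$
Since $n=O(\log N)$, we have $\omega\ge N^{-A}$ for an absolute $A$.

Let $Q_k$ be the union of the cells of generation $n$ with $a_I\ge a_k$. Shrink each of these cells about its midpoint by the factor $\frac34-\frac{k}{4N}$, and call the resulting union $K_k$. It is an $(a_k,n)$-set. Let $F_k=K_k+[-\omega,\omega]$. The endpoints move by $2\omega$ when $k$ increases by one, so
$$F_{k+1}+[-\omega,\omega]\subset K_k\cap Q_{k+1}.\tag{4.7}$$
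With $\mu_k=\mu_{K_k}$, Proposition 4.3 gives $\mu_k(Q_{k+1})\le3N\theta^n$. Hence
$$\sum_{k<N}\mu_k(Q_{k+1})\le3N^{-2}.\tag{4.8}$$

*Step 2.* Fix a smooth probability density supported in $[-1,1]$, and let $\psi$ be its rescaling to $[-\omega,\omega]$. The potential $P(z)=\int\log|z-t|\,\psi(t)\,dt$ is smooth on the closed upper half-plane, and $\partial P/\partial x_2=\pi\psi$ on $\mathbb R$. By scaling, $P\ge\log\omega-C$, and the derivatives of $P$ of order $j\ge1$ are bounded by $C_j\omega^{-j}$.

With convolutions taken in $x_1$, define
$$\beta=\sum_{k<N}\mu_k|_{Q_{k+1}},\qquad H=P*\beta,\qquad G_k=G_{K_k}*\psi=P*\mu_k-\log\operatorname{cap}K_k,$$
and
$$E_k=(100+H-G_k)/101.$$
We have $G_k\ge0$, and $G_k=0$ on $F_{k+1}$ by (4.7). Lemma 4.1 gives $G_k\le18$ on $[0,1]$.

For $|z|>3$ and $N\ge3$ we have $G_k\ge\log(|z|-2)$ and, by (4.8), $H\le\frac12\log(|z|+2)$. Thus $E_k\le-1$ for $|z|\ge R$, with an absolute $R$. On $|z|\le2R$ we have $|H|\le CN^{-2}\log N\le1$ for $N\ge N_0$. This proves property 3.

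Choose a fixed $\chi\in C_c^\infty(-2R,2R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$, and put $W=\chi\,(100+H)/101$ on $\mathbb R$. Then $0\le W\le1$, and properties 1 and 4 follow.

Finally, on $\mathbb R$,
$$\partial E_k/\partial x_2=\tfrac{\pi}{101}\,(\beta-\mu_k)*\psi.$$
The function $\mu_k*\psi$ vanishes outside $F_k$. On $F_{k+1}$ it equals $(\mu_k|_{Q_{k+1}})*\psi$ by (4.7), and so is at most $\beta*\psi$. This proves property 2. □

## 5. Lower bounds

In this section we choose loads for which the unregularized continuous solution is known explicitly. We show that a small copy of $W$ in the trace of that solution delays the algorithm for $N$ steps, and then derive the main theorems.

### 5.1. The loads

Fix a concave $\varphi\in C^\infty[0,1]$ with $\varphi(0)=\varphi(1)=0$ and $\varphi=1$ on $[\frac14,\frac34]$. Call $w\in C^3(\mathbb R)$ *admissible* if
$$w\ge0,\qquad\operatorname{supp}w\subset[\tfrac14,\tfrac34],\qquad\|w\|_{C^3}\le1.$$
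For such $w$ put
$$\bar y=g\varphi(x_1)x_2(1-x_2)+w(x_1)(1-x_2^2).$$
Let $f_w$ be the negative of its continuous Laplacian:
$$f_w=g\big(2\varphi-\varphi''x_2(1-x_2)\big)+2w-w''(1-x_2^2).\tag{5.1}$$
This load does not depend on $\gamma$ or $h$, and its $C^1$ norm is bounded by an absolute constant. If $g=1$, then $f_w\ge0$. On $\Gamma_f$ we have $\bar y=w$ and $\partial\bar y/\partial x_2=g\varphi$.

**Lemma 5.1.** *For admissible $w$ and $f=f_w$, we have $|y_*-\bar y|\le C(\alpha+h)$ with an absolute constant $C$.*

*Proof.* The function $\vartheta=2-x_2-x_2^2\ge0$ satisfies $-\Delta\vartheta=2$ and $\partial\vartheta\le-1$. The consistency errors of $\Delta$ and $\partial$ on $\bar y$ are $O(h)$ and are absorbed by $Ch\vartheta$.

Consider $z=y_*-\bar y+Ch\vartheta$. At a point of $\Gamma_f$ with $z<0$ we have $y_*<w$. Then either $w>0$ and $\varphi=1$, or $y_*<0$. In both cases $\lambda_*\le g\varphi$, so $\partial z\le0$.

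Next consider $z=\bar y+\alpha+Ch\vartheta-y_*$. Where $z<0$ on $\Gamma_f$, we have $y_*>\alpha g$. Hence $\lambda_*=g$, and again $\partial z\le0$. Lemma 2.1 applies to both functions. □

**Proposition 5.2.** *There is an absolute $c_0>0$ with the following property. Let $N,\omega,W$ be as in Proposition 4.4. Let $\varepsilon\in(0,1]$, $\rho>0$, and $[x_0-2R\rho,x_0+2R\rho]\subset[\frac14,\frac34]$. Suppose that $w$ is admissible and*
$$w(x_1)\ge\varepsilon W\big((x_1-x_0)/\rho\big),\quad\text{with equality on }[x_0,x_0+\rho].$$
*If $f=f_w$ and*
$$\alpha+h\le c_0\min\big(\varepsilon,(\rho\omega)^3\big),\tag{5.2}$$
*then, in both cases* (F) *and* (S),
$$y_*-y^k\ge\tfrac34\varepsilon\quad\text{on }[x_0,x_0+\rho]\subset\Gamma_f\qquad\text{for }0\le k<N.$$

*Proof.* Put $\tilde F_k=x_0+\rho F_k$. For $k<N$ define
$$\tilde E_k(z)=\varepsilon E_k\big((z-x_0)/\rho\big),\qquad p_k(x_1)=\frac{\partial\tilde E_k}{\partial x_2}(x_1,0),$$
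and
$$Y_k=\bar y-\tilde E_k+\alpha\big(g-p_k(x_1)\big)-\tfrac\varepsilon4(x_2+x_2^2).$$

*Step 1.* Derivatives of $\tilde E_k$ of order $j\ge1$ are bounded by $C_j\varepsilon(\rho\omega)^{-j}$. The consistency errors of $\Delta$ and $\partial$ on $\bar y-\tilde E_k$ are therefore at most $Ch(1+\varepsilon(\rho\omega)^{-3})$. Similarly, $\alpha|p_k|$ and $\alpha|\Delta p_k|$ are at most $C\alpha\varepsilon(\rho\omega)^{-3}$. By (5.2), for small $c_0$ all these quantities are at most $\varepsilon/100$. The same holds for $\alpha$ and for the bound in Lemma 5.1.

Property 3 gives $\tilde E_k\le-\varepsilon$ on $\Gamma_0$. Consequently,
$$-\Delta Y_k\ge f\ \text{ in }\Omega,\qquad Y_k\ge0\ \text{ on }\Gamma_0,\qquad\partial Y_k\le g-p_k\ \text{ on }\Gamma_f.\tag{5.3}$$
By property 1,
$$Y_k\ge\alpha(g-p_k)\ \text{ on }\Gamma_f,\quad\text{with equality on }\tilde F_{k+1}.\tag{5.4}$$
In particular, $Y_k-\alpha\partial Y_k\ge0$ on all of $\Gamma_f$.

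*Step 2.* We prove by induction that $S^k\cap\tilde F_k=\emptyset$ and $y^k\le Y_k$ for $k<N$. The first assertion is trivial for $k=0$. Assume it for some $k<N$, and let $z=Y_k-y^k$.

On $S^k$, property 2 gives $p_k\ge0$, so $\partial z\le0$ by (5.3). Outside $S^k$ we have $\xi^k=0$, so $z-\alpha\partial z\ge0$. Lemma 2.1 gives $y^k\le Y_k$.

Now consider a point of $\tilde F_{k+1}$. There $\xi^k=0$ and $p_k\ge0$. If $\alpha>0$, then
$$\alpha\lambda^k=y^k\le Y_k\le\alpha g.$$
If $\alpha=0$, then $h>0$, and the nonnegative function $z$ vanishes at this point. Thus $\lambda^k\le\partial Y_k\le g$. In either case the point is not in $S^{k+1}$, which completes the induction.

*Step 3.* On $[x_0,x_0+\rho]$, Lemma 5.1 and property 3 give
$$y_*-y^k\ge y_*-Y_k\ge\tilde E_k-\tfrac{3}{100}\varepsilon\ge\tfrac34\varepsilon.\qquad\square$$

### 5.2. Stagnation

**Theorem 5.3.** *In both cases* (F) *and* (S) *there are constants $\kappa>0$ and $M_0$ with the following property. For all $\gamma$ and $h$ with $M\ge M_0$ there is a load $f\in C^\infty(\bar\Omega)$, nonnegative in case* (F), *such that for every $\sigma>0$,*
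$$\|y^k-y_*\|_{L^\infty(\Omega)}\ge\tfrac12\|y^0-y_*\|_{L^\infty(\Omega)}>0\qquad\text{for all }k\le M^\kappa.$$

*Proof.* Take
$$\kappa=\frac1{5A},\quad N=\lfloor M^\kappa\rfloor+1,\quad x_0=\frac12,\quad\rho=\frac1{8R},\quad\varepsilon=(\rho\omega)^4,$$
and let $w=\varepsilon W((\cdot-x_0)/\rho)$. Since $\|w\|_{C^3}\le C\rho\omega$, this function is admissible for large $M$. Moreover, $\varepsilon\ge cM^{-4/5}$, so $(\alpha+h)/\varepsilon\to0$ as $M\to\infty$.

For large $M$, Proposition 5.2 shows that the error is at least $3\varepsilon/4$ for $k<N$. On the other hand, Lemma 5.1 and (3.1) give
$$0\le y_*-y^0\le\varepsilon+C(\alpha+h)\le3\varepsilon/2$$
on $\Gamma_f$, and hence in $\Omega$ by the maximum principle. □

### 5.3. One load for all meshes and regularization parameters

Proposition 5.2 allows $w$ to be increased outside $[x_0,x_0+\rho]$. Infinitely many copies of $W$, with different values of $N$, can therefore be placed in one function.

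**Theorem 5.4.** *The following hold in both cases* (F) *and* (S), *with $f\ge0$ in case* (F).

(a) *For every integer $m\ge1$ there are $f\in C^m(\bar\Omega)$ and $c,p>0$ such that, for all $\gamma$, $h$, and $\sigma$,*
$$\|y^k-y_*\|_{L^2(\Gamma_f)}\ge c\,k^{-p}\qquad\text{for }1\le k\le cM^{1/p}.$$

(b) *There are $f\in C^\infty(\bar\Omega)$ and $C>0$ such that, for all $\gamma$, $h$, $\sigma$, and $k\ge1$,*
$$\|y^k-y_*\|_{L^2(\Gamma_f)}\ge e^{-C\log^2(2k)}\qquad\text{whenever }M\ge e^{C\log^2(2k)}.$$

*Proof.* Let $j_0\ge4$ be large. For $j\ge j_0$, let $\omega_j$ and $W_j$ be given by Proposition 4.4 with $N=2^j$. Put
$$z_j=\tfrac14+2^{-j},\qquad\rho_j=\frac{2^{-j}}{8R},\qquad s_j=\rho_j\omega_j.$$
Then $2^{-Bj}\le s_j\le2^{-j}$ for an absolute constant $B$. The intervals $[z_j-2R\rho_j,z_j+2R\rho_j]$ are disjoint and lie in $[\frac14,\frac34]$. Define
$$w(x_1)=\sum_{j\ge j_0}\varepsilon_jW_j\big((x_1-z_j)/\rho_j\big),$$
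with $\varepsilon_j=s_j^{m+3}$ for (a) and $\varepsilon_j=s_j^{\,j}$ for (b).

The $C^i$ norm of the $j$th term is at most $C_i\varepsilon_js_j^{-i}$. Hence $w\in C^{m+2}$ in (a) and $w\in C^\infty$ in (b), and $w$ is admissible if $j_0$ is large. By (5.1), $f=f_w$ has the required regularity.

Given $k\ge1$, let $j\ge j_0$ be least with $2^j>k$. Then $2^j\le2^{j_0}k$. Since $\varepsilon_j\le s_j^4$, condition (5.2) holds for the $j$th term whenever
$$M\ge2/(c_0\varepsilon_j).$$
The error after $k$ steps is then at least $3\varepsilon_j/4$ on an interval of length $\rho_j$. If $h>0$, this interval contains at least $\rho_j/(2h)$ nodes. Thus
$$\|y^k-y_*\|_{L^2(\Gamma_f)}\ge\tfrac34\varepsilon_j(\rho_j/2)^{1/2}.$$

In (a) we have $\varepsilon_j\ge ck^{-B(m+3)}$ and $\rho_j\ge c/k$, so $p=B(m+3)+1$ works. In (b) we have $\varepsilon_j\ge2^{-Bj^2}$ and $j\le C\log(2k)$, which gives the assertion. □

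For these loads, the combined regularization and discretization error is $O(1/M)$ by Lemma 5.1. It is therefore natural to stop at a tolerance that is a negative power of $M$.

**Corollary 5.5.** *Fix $r>0$, and let $k_r$ be the first index with $\|y^k-y_*\|_{L^2(\Gamma_f)}\le M^{-r}$. For the load in Theorem 5.4(a) and all sufficiently large $M$,*
$$k_r\ge cM^{\min(r,1)/p}.$$
*For the load in Theorem 5.4(b) and all sufficiently large $M$,*
$$k_r\ge e^{c\sqrt{\log M}}.$$
*Here $c>0$ is independent of $\gamma$, $h$, and $\sigma$. In neither case is $k_r$ bounded by a power of $\log M$.*

*Proof.* The error is nonincreasing in $k$ by Lemma 2.2. For small $c$ and large $M$, Theorem 5.4 applies to all positive $k$ up to the stated bounds and gives an error larger than $M^{-r}$. □

## 6. Summary of the results

For the two model problems with $C^1$ loads, nonnegative in the friction case, the number of steps needed for a fixed tolerance is bounded independently of $\gamma$ and $h$. No regularity of the contact set and no strict complementarity are required. This gives a rigorous form of the robustness observed in [9].

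The stronger behavior seen in [6, 9] does not follow from smoothness of the data. Even for a fixed $C^\infty$ load, uniform linear convergence can fail and the iteration count can exceed every power of $\log M$. For loads of class $C^m$, the worst-case count for the tolerance $M^{-r}$ lies between a positive power of $M$ and $CM\log M$.

We have not optimized the construction. The resulting $\kappa$ is extremely small and $p$ extremely large, so the lower bounds do not predict slow convergence on meshes of practical size. They show that a logarithmic bound needs further assumptions on the load or a change in the method. The results do not cover other initializations, continuation in $\gamma$, grid sequencing, or friction loads that change sign. The exact worst-case exponent remains open; it lies between the value $1/2$ of Theorem 3.3 and the value $p$ of Theorem 5.4(a). Sharper estimates of harmonic measure, of the kind surveyed in [1], should reduce $p$ considerably.
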